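\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MDP}{\mathrm{MDP}}
\newcommand{\eMDP}{\mathrm{eMDP}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\VP}{\mathrm{VP}}
\newcommand{\Px}{\mathrm{P}_x}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{How far can the Mond-Weir reformulation of\\ bilevel programs be tightened?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
This paper studies the cost of tightening the Mond-Weir reformulation MDP of a bilevel program whose lower level has $p\ge2$ inequality constraints. We consider all tightenings given by finitely many homogeneous linear inequalities in the products $u_ig_i(x,z)$, among them the extended reformulation eMDP, under the relaxation $f(x,y)-f(x,z)\le t$. A tightening is called trap-free if its relaxation has no artificial local minimizer at any $x$ with a unique lower-level multiplier. For strongly convex lower levels satisfying the linear independence constraint qualification, we characterize the trap-free tightenings completely. All of them are strictly looser than eMDP, and an explicit family of them converges to eMDP. This family is also trap-free for dual nondegenerate linear lower levels. For linear lower levels without the nondegeneracy assumption and $p\ge3$, only MDP and its equality version are trap-free. Finally, we construct a linear bilevel program with one upper-level variable and $p=2k+1$ such that, for every $t>0$, all stationary points of the relaxed MDP are globally optimal, while the relaxed eMDP has $2^k-1$ nonglobal local minimizers with distinct values. With short-step gradient projection as its local solver, the relaxation algorithm for eMDP can need $2^{k-1}$ outer iterations on this program, whatever the relaxation parameters.

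\vspace{4pt}\noindent{\bf Keywords.}
Bilevel program, Mond-Weir duality, relaxation method, artificial local minimizer, lower bound.

\vspace{4pt}\noindent{\bf Mathematics Subject Classification.} 90C26, 90C30, 90C46.

\section{Introduction}\label{intro}
We are concerned with the bilevel program
\[
{\rm(BP)}\qquad \min\ F(x,y)\quad\text{s.t.}\quad (x,y)\in\Omega,\ \ y\in S(x),
\]
in which $x\in\R^n$, $y\in\R^m$, and $S(x)$ is the solution set of
\[
(\Px)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0 .
\]
Here $F$ is $C^1$, and $f,g_1,\dots,g_p$ with $p\ge2$ are $C^2$ and convex in $y$. We write $V(x)$ for the optimal value of $\Px$, $L=f+u^Tg$ for its Lagrangian, and $X$ for the projection of $\Omega$ onto $\R^n$. For each $x\in X$, $\Px$ is assumed to have a Karush-Kuhn-Tucker (KKT) pair. The all-ones vector is $e$, and $\circ$ is the componentwise product.

Besides the classical KKT approach, BP can be reduced to one level through a dual of $\Px$. Li, Lin, Zhang and Zhu \cite{LLZZ} did so with the Wolfe dual. Li, Lin and Zhu \cite{LLZ} used the Mond-Weir dual \cite{MW} and obtained two reformulations. The first, MDP, contains the constraint $u^Tg(x,z)\ge0$, and the second, eMDP, splits it into $u\circ g(x,z)\ge0$. Both are solved by relaxing the comparison of the primal and dual objectives. The relaxed problems $\MDP(t)$ and $\eMDP(t)$ are the cases $W=e^T$ and $W=I$ of
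\begin{align*}
(\MDP_W(t))\qquad\min\quad&F(x,y)\\
\text{s.t.}\quad&(x,y)\in\Omega,\ \ g(x,y)\le0,\ \ f(x,y)-f(x,z)\le t,\\
&\nabla_zL(x,z,u)=0,\ \ u\ge0,\ \ W\big(u\circ g(x,z)\big)\ge0 .
\end{align*}
We call $W\in\R^{r\times p}$ a \emph{tightening} if it has no zero row and $Ww\ge0$ implies $e^Tw\ge0$. This covers every grouping of the constraints into blocks, a device that goes back to \cite{MW}.

In the experiments of \cite{LLZ}, eMDP performed best, and its tighter feasible region was offered as an explanation. The subsequent paper \cite{LLZ2} takes up the conjecture that tighter reformulations perform better, introduces five more, and compares them numerically. We ask how far such tightening can go. For every $W$, the feasible region of $\MDP_W(t)$ projects onto that of the same problem
\[
(\VP(t))\qquad\min\ F(x,y)\quad\text{s.t.}\quad(x,y)\in\Omega,\ \ g(x,y)\le0,\ \ f(x,y)-V(x)\le t.
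\]
Thus a tightening excludes no pair $(x,y)$. It restricts the movement of $(z,u)$, and the next example shows the effect.

\begin{ex}\label{ex1}
Consider
\[
\min\ -x\quad\text{s.t.}\quad -1\le x\le1,\ \ y\in\arg\min_y\{y: -y\le0,\ x-y\le0\},
\]
and let $0<t<1$. Near the point $(x,y,z,u_1,u_2)=(t,t,0,1,0)$, the constraint $-u_1z\ge0$ of $\eMDP(t)$ forces $z\le0$, and hence $x\le y\le t$. This point is therefore a local minimizer of $\eMDP(t)$. Yet $(t,t)$ is not a local minimizer of $\VP(t)$, and the lower-level solution and multiplier at $x=t$ are both unique.

Now replace $u\circ g(x,z)\ge0$ by
\begin{equation}\label{gamma}
u_ig_i(x,z)+\gamma\,u^Tg(x,z)\ge0,\qquad i=1,\dots,p,
\end{equation}
with $\gamma>0$. This is the tightening $W_\gamma:=I+\gamma ee^T$. For small $\theta\ge0$, the points
\[
u=(1-\theta,\theta),\qquad x=y=\frac{t(1-\theta+\gamma)}{(1-\theta)(1+\gamma)},\qquad z=x-t
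\]
are feasible, and $x$ increases with $\theta$. So the artificial minimizer disappears for every $\gamma>0$.
\end{ex}

We call an artificial local minimizer a \emph{trap} if the lower-level multiplier at its $x$ is unique. Our results show that eMDP and MDP both mark limits of trap-free tightening.
\begin{itemize}
\item For strongly convex lower levels satisfying the linear independence constraint qualification (LICQ), $W$ is trap-free if and only if its entries are positive and the cone generated by its rows is invariant under $\lambda\mapsto(\lambda_i/(1+\lambda_i))_{i}$ (Theorem \ref{char}).
\item For this class, every $W_\gamma$ with $\gamma>0$ is trap-free, and eMDP is exactly the intersection of all trap-free tightenings, without being one of them. The $W_\gamma$ are also trap-free for dual nondegenerate linear lower levels (Theorem \ref{limit}).
\item If degenerate linear lower levels are admitted and $p\ge3$, the only trap-free constraints are $u^Tg\ge0$ and $u^Tg=0$ (Theorem \ref{rigid}).
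\item On linear programs for which $\MDP(t)$ has no nonglobal stationary point, any splitting into two or more blocks can create exponentially many traps in $p$ (Theorems \ref{expo} and \ref{blocks}). With short-step gradient projection as its local solver, the algorithm of \cite{LLZ} for eMDP can need exponentially many outer iterations (Theorem \ref{restart}).
\end{itemize}

The closest earlier results concern the unrelaxed problems. Dempe and Dutta \cite{DD} found artificial local minimizers of the KKT reformulation. Dempe \cite{De} and Dempe and Mehlitz \cite{DM} found them for duality-based reformulations, and \cite{DM} also establishes the failure of the Mangasarian-Fromovitz constraint qualification (MFCQ) for these reformulations under convexity assumptions. Those minimizers arise because optimal dual variables need not depend continuously on $x$. In our strongly convex class this cannot happen, and all tightenings have the same feasible region at $t=0$. The traps studied here come instead from nonoptimal dual points, which the relaxation admits. The general principle that local minimizers are preserved when nearby points can be lifted to nearby points is known \cite{BM,LKB}, and we use it in Lemma \ref{lift}.

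Section \ref{prelim} fixes the problem classes and relates traps to the lower-level dual. Section \ref{strong} proves the characterization. Section \ref{extreme} derives the extremal properties of eMDP and MDP. Section \ref{lower} contains the exponential lower bounds, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}
This section collects the standard facts we need, together with three lemmas.

\subsection{Problem classes and constraint qualifications}
\begin{defi}
For fixed $p$ and arbitrary $n,m,F,\Omega$, we say that BP belongs to
\begin{itemize}
\item the class $\cS$ if $\nabla^2_{yy}f\succeq\sigma I$ everywhere for some $\sigma>0$, and the LICQ holds at the solution of $\Px$ for each $x\in X$;
\item the class $\cL$ if $f=d^Ty$ with $d\ne0$ and $g=Ax+By-b$;
\item the class $\cN$ if it belongs to $\cL$ and, for each $u$ in $D:=\{u\ge0:d+B^Tu=0\}$, the rows $B_i$ with $u_i>0$ span $\R^m$.
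\end{itemize}
\end{defi}

The last condition is dual nondegeneracy. For given $B$, it holds for all $d$ outside finitely many proper subspaces. We use the following facts; see \cite{BS} for background.
\begin{itemize}
\item[(F1)] Local optima of $C^1$ programs are Fritz John points. The MFCQ holds if and only if there is no nonzero Fritz John multiplier whose objective component vanishes.
\item[(F2)] Suppose a $C^1$ constraint system with a parameter satisfies the MFCQ at a point. Then each neighborhood of that point contains a solution at which all inequalities are strict, and it contains a solution for each sufficiently close parameter \cite{R76}.
\item[(F3)] In $\cS$, each $\Px$ with $x\in X$ has a Slater point. Its KKT pair $(z,u)$ is unique and continuous in $x$ \cite{R80}, and $V$ is $C^1$ near $x$ with $\nabla V(x)=\nabla_xL(x,z,u)$.
\item[(F4)] In $\cL$, we have $L(x,z,u)=u^T(Ax-b)$ for $u\in D$, and the multipliers of $\Px$ are the maximizers of this function on $D$. A unique multiplier at $\bar x$ remains a multiplier for all $x\in X$ near $\bar x$, because it remains the best of the finitely many vertices of $D$.
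\end{itemize}

\subsection{Tightened Mond-Weir duals and traps}
A tightening $W$ determines the mutually dual cones
\[
C(W):=\{w\in\R^p:Ww\ge0\},\qquad C^*(W):=\{W^T\mu:\mu\ge0\},
\]
and $e\in C^*(W)$ by Farkas' lemma. Tightenings are compared by inclusion of the cones $C(W)$. The dual problem behind $\MDP_W(t)$ is
\[
(\MD_W(x))\qquad\max_{z,u}\ f(x,z)\quad\text{s.t.}\quad\nabla_zL(x,z,u)=0,\ \ u\ge0,\ \ W(u\circ g(x,z))\ge0,
\]
with feasible region $M_W(x)$.

\begin{lema}\label{proj}
For $x\in X$, the optimal value of $\MD_W(x)$ is $V(x)$, and it is attained at every KKT pair of $\Px$. Hence, for $t\ge0$, the feasible region of $\MDP_W(t)$ projects onto that of $\VP(t)$.
\end{lema}

\begin{proof}
If $(z,u)\in M_W(x)$, then $u^Tg(x,z)\ge0$ and $z$ minimizes $L(x,\cdot,u)$. Thus
\begin{equation}\label{weak}
f(x,z)\le L(x,z,u)\le V(x).
\end{equation}
A KKT pair satisfies $u\circ g(x,z)=0$ and $f(x,z)=V(x)$.
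\end{proof}

\begin{defi}
A \emph{trap} is a local minimizer $(x,y,z,u)$ of $\MDP_W(t)$ such that $\Px$ has a unique multiplier and $(x,y)$ is not a local minimizer of $\VP(t)$. We call $W$ \emph{trap-free} on a class if no program in that class has a trap for any $t>0$.
\end{defi}

Uniqueness of the multiplier is required so that the known phenomenon of \cite{DD,De,DM} is not counted. The next lemma produces traps, and the one after it excludes them.

\begin{lema}\label{make}
Consider a lower-level problem that does not depend on $x$, has a unique multiplier, and has an objective that is unbounded above on its feasible set. Suppose $\MD_W$ has a local maximizer $(\bar z,\bar u)$ with $f(\bar z)<V$. Then, for any prescribed $t>0$, a positive rescaling of $f$, together with $F=-f$ and $\Omega=\R^{n+m}$, gives a trap.
\end{lema}

\begin{proof}
Rescaling $f$ rescales $u$ by the same factor and preserves local maximality. So we may assume $V<f(\bar z)+t$. Join a lower-level solution to a feasible point with value above $f(\bar z)+t$, and choose $\bar y$ on this segment with $f(\bar y)=f(\bar z)+t$. Feasible points of $\MDP_W(t)$ near $(0,\bar y,\bar z,\bar u)$ satisfy $f(y)\le f(z)+t\le f(\bar y)$, so this point is a local minimizer. By convexity, $f$ increases strictly along the segment beyond $\bar y$. Since $f(\bar y)<V+t$, the pair $(0,\bar y)$ is not a local minimizer of $\VP(t)$.
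\end{proof}

\begin{lema}\label{lift}
Let $(\bar x,\bar y,\bar z,\bar u)$ be a local minimizer of $\MDP_W(t)$. Then $(\bar x,\bar y)$ is a local minimizer of $\VP(t)$, provided that
\begin{itemize}
\item[\rm(i)] each KKT pair of $\mathrm P_{\bar x}$ is the limit of a selection of KKT pairs of $\Px$ as $x\to\bar x$ in $X$, and
\item[\rm(ii)] every other point of $M_W(\bar x)$ satisfies the MFCQ for $\MD_W(\bar x)$ and is not a local maximizer.
\end{itemize}
\end{lema}

\begin{proof}
Let $U$ be an open neighborhood of $(\bar z,\bar u)$. It suffices to complete each feasible point $(x,y)$ of $\VP(t)$ near $(\bar x,\bar y)$ to a feasible point of $\MDP_W(t)$ with $(z,u)\in U$. If $(\bar z,\bar u)$ is a KKT pair, this is done by (i). Otherwise, shrink $U$ so that it contains no KKT pair of $\mathrm P_{\bar x}$. By (ii), there is $(z',u')\in U\cap M_W(\bar x)$ with $f(\bar x,z')>f(\bar x,\bar z)$, and hence $f(\bar x,\bar y)-f(\bar x,z')<t$. The MFCQ holds at $(z',u')$. By (F2), $M_W(x)$ contains points tending to $(z',u')$ as $x\to\bar x$, and the strict inequality persists.
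\end{proof}

\section{Trap-free tightenings for strongly convex lower levels}\label{strong}
We begin with the optimality conditions of the dual. Fix $x\in X$ and $(z,u)\in M_W(x)$, and put $w:=u\circ g(x,z)$ and $H:=\nabla^2_{zz}L(x,z,u)$. In the next two lemmas, functions are evaluated at $(x,z)$ and gradients are taken in $z$. A Fritz John multiplier of $\MD_W(x)$ is a tuple $(\alpha,\mu,\beta,\eta)\in\R_+\times\R^r_+\times\R^m\times\R^p_+$ such that, with $\lambda:=W^T\mu$,
\begin{align}
&\alpha\nabla f+\nabla g\,(\lambda\circ u)+H\beta=0,\label{FJ1}\\
&\lambda\circ g+\nabla g^T\beta+\eta=0,\label{FJ2}\\
&\lambda^Tw=0,\qquad\eta^Tu=0.\label{FJ3}
\end{align}
The following identity equates a quantity that depends on the lower-level data with one that depends only on a complementary pair of the two cones.

\begin{lema}\label{key}
Every Fritz John multiplier satisfies
\begin{equation}\label{id}
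u_i\nabla g_i^T\beta=-\lambda_iw_i\quad(i=1,\dots,p),\qquad\beta^TH\beta=\sum_{i=1}^p\lambda_i^2w_i .
\end{equation}
\end{lema}

\begin{proof}
Multiplying row $i$ of \eqref{FJ2} by $u_i$ gives the first formula. Summing it and using $\nabla f=-\nabla g\,u$, we get $\nabla f^T\beta=\lambda^Tw=0$. The inner product of \eqref{FJ1} with $\beta$ now gives the second formula.
\end{proof}

This leads to the condition
\begin{equation}\label{T}
\sum_{i=1}^p\lambda_i^2w_i\le0\qquad\text{for all }\lambda\in C^*(W)\text{ and }w\in C(W)\text{ with }\lambda^Tw=0 .
\end{equation}
We write $W>0$ if all entries of $W$ are positive.

\begin{lema}\label{mult}
Let {\rm BP} belong to $\cS$, and let $W>0$ satisfy \eqref{T}. If $(z,u)\in M_W(x)$ and $\nabla f=0$, then $u=0$. Moreover, every nonzero Fritz John multiplier has $\beta=0$ and is of one of two types:
\begin{itemize}
\item[\rm(I)] $\lambda>0$, $(z,u)$ is the KKT pair of $\Px$, and $\lambda\circ u=\alpha u$;
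\item[\rm(II)] $\alpha>0$, $\nabla f=0$, and $u=0$.
\end{itemize}
\end{lema}

\begin{proof}
If $\nabla f=0$, then $\nabla g\,u=0$. So $z$ minimizes the convex function $u^Tg(x,\cdot)$, and the minimum is nonnegative. Evaluation at a Slater point gives $u=0$.

Since $H\succ0$, \eqref{id} and \eqref{T} give $\beta=0$. Suppose $\mu\ne0$, so that $\lambda>0$. Then \eqref{FJ2} and \eqref{FJ3} give $g\le0$ and $u\circ g=0$, so $(z,u)$ is the KKT pair. Equation \eqref{FJ1} becomes $\sum_i(\lambda_i-\alpha)u_i\nabla g_i=0$, and the LICQ yields (I). If $\mu=0$, then $\eta=0$ by \eqref{FJ2}. Hence $\alpha>0$, and \eqref{FJ1} yields (II).
\end{proof}

The next two examples will show that both conditions on $W$ are necessary.

\begin{ex}\label{expos}
Suppose $W$ has a nonpositive entry.

(i) Assume first that $C(W)$ is not the hyperplane $\{w:e^Tw=0\}$. Then some row $\rho$ of $W$ is not a multiple of $e$. If possible, choose such a row with a nonpositive entry. If this is impossible, another row is a negative multiple of $e$, so $\R e\subseteq C^*(W)$. In both cases $\lambda:=\rho-(\min_i\rho_i)e$ belongs to $C^*(W)$. We have $\lambda\ge0$ and, after renumbering, $\lambda_1>0=\lambda_2$. For $\theta\in\{0,1\}$, let $m=1$ and
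\[
f=y+\tfrac\theta2y^2,\qquad g_1=-y,\qquad g_2=1-y,\qquad g_i=-1-y\quad(i>2).
\]
This lower level is of class $\cN$ for $\theta=0$ and of class $\cS$ for $\theta=1$, and its multiplier is unique. The point $\bar z=0$, $\bar u=(1,0,\dots,0)$ lies in $M_W$. Nearby points with $u\ge0$ and $z>0$ have $\lambda^T(u\circ g)<0$ and are infeasible. Hence $(\bar z,\bar u)$ is a local maximizer with value $0<f(1)=V$.

(ii) If $C(W)$ is the hyperplane, take $f=y^2/2$ and $g_i=i-y$, which is of class $\cS$. Near $(z,u)=(0,0)$, the equation $u^Tg=0$ forces $u=0$ and then $z=0$. So $(0,0)$ is an isolated point of $M_W$, with value $0<V$.
\end{ex}

\begin{ex}\label{exT}
Suppose \eqref{T} fails for a pair $(\lambda,w)$. Put $a:=\lambda\circ w$ and $c:=\lambda-e$. Then $e^Ta=0$ and $a^Tc=\sum_i\lambda_i^2w_i>0$. Therefore the BFGS matrix
\[
Q:=I-\frac{aa^T}{\|a\|^2}+\frac{cc^T}{a^Tc}
\]
is positive definite, and $Qa=c$. Let $m=p$, $g(y)=w-y$, and
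\[
f(y)=e^Ty+\tfrac12y^TQy-K(a^Ty)\|y\|^2+K'\|y\|^4 ,
\]
with $K,K'>0$ to be chosen. On $M_W$ we have $u=\nabla f(z)$, and $(0,e)\in M_W$ because $w\in C(W)$. Since $\lambda\in C^*(W)$, every point of $M_W$ satisfies
\[
f(z)\le f(z)+\lambda^T(u\circ g(z))=f(z)+\nabla f(z)^T(a-\lambda\circ z)=:\Phi(z).
\]
Here $\Phi(0)=e^Ta=0$ and $\nabla\Phi(0)=e+Qa-\lambda=0$. The quadratic part of $\Phi$ is
\[
\tfrac12z^TQz-z^TQ(\lambda\circ z)-K\big(\|a\|^2\|z\|^2+2(a^Tz)^2\big).
\]
It does not involve $K'$, and we fix $K$ so that it is negative definite. Then $(0,e)$ is a strict local maximizer of $\MD_W$ with value $0$. Next,
\[
\nabla^2f(y)\succeq Q+\big(4K'\|y\|^2-6K\|a\|\|y\|\big)I\succeq Q-\frac{9K^2\|a\|^2}{4K'}I,
\]
so the lower level is of class $\cS$ for large $K'$. Since $w\ne0$ and $e^Tw\ge0$, the vector $w$ has a positive entry. The solution $y^*\ge w$ is therefore nonzero, and strict convexity gives $V=f(y^*)>e^Ty^*\ge e^Tw\ge0$.
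\end{ex}

\begin{thm}\label{char}
For a tightening $W$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $W$ is trap-free on $\cS$;
\item[\rm(b)] $W>0$ and \eqref{T} holds;
\item[\rm(c)] $W>0$ and the map $\varphi(\lambda):=(\lambda_i/(1+\lambda_i))_{i=1}^p$ sends $C^*(W)$ into itself.
\end{itemize}
If they fail, then for each $t>0$ some program in $\cS$ has a trap.
\end{thm}

\begin{proof}
If (b) fails, apply Lemma \ref{make} to Example \ref{expos} or Example \ref{exT}. This proves that (a) implies (b), as well as the last assertion.

Assume (b). We verify the hypotheses of Lemma \ref{lift}. The first holds by (F3). Let $(z,u)\in M_W(x)$ differ from the KKT pair. By Lemma \ref{mult}, any nonzero multiplier there is of type (II), so the MFCQ holds. If $(z,u)$ were a local maximizer, such a multiplier would exist, and $z$ would be the unique unconstrained minimizer of $f(x,\cdot)$. By (F2), there are points $(z',u')\in M_W(x)$ arbitrarily close to $(z,u)$ with $u'>0$. They satisfy $z'\ne z$ by the first assertion of Lemma \ref{mult}. Hence $f(x,z')>f(x,z)$, a contradiction. This proves (a).

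It remains to compare (b) and (c). Let $W>0$. Starting from $\lambda\ge0$, the solution of $\dot\lambda=-\lambda\circ\lambda$ at time $s>0$ is $\varphi(s\lambda)/s$. Thus (c) says that the cone $C^*(W)$ is forward invariant under this flow. By Nagumo's theorem \cite{Na}, a closed convex set is forward invariant under a locally Lipschitz vector field if and only if the field lies in the tangent cone at each point of the set. The tangent cone of $C^*(W)$ at $\lambda$ is the dual cone of $C(W)\cap\lambda^\perp$. So the tangency condition is precisely \eqref{T}.
\end{proof}

Trap-free tightenings also behave well with respect to KKT points and the MFCQ.

\begin{thm}\label{mfcq}
Let {\rm BP} belong to $\cS$ with $\Omega=\{(x,y):G(x)\le0\}$, where $G$ is $C^1$ and the system $G(x)\le0$ satisfies the MFCQ at all its solutions. Let $W$ be trap-free on $\cS$, let $t>0$, and let $(x,y,z,u)$ be feasible to $\MDP_W(t)$ with $u\ne0$. Then $\MDP_W(t)$ satisfies the MFCQ at this point. If it is a KKT point, then $(x,y)$ is a KKT point of $\VP(t)$.
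\end{thm}

\begin{proof}
The Fritz John function of $\MDP_W(t)$ is
\begin{equation}\label{big}
\kappa F+\rho^TG+\zeta^Tg(x,y)+\alpha\big(f(x,y)-f(x,z)-t\big)-\mu^TW(u\circ g(x,z))-\beta^T\nabla_zL-\eta^Tu .
\end{equation}
Its stationarity in $(z,u)$, with complementarity, is \eqref{FJ1}--\eqref{FJ3}. Since $u\ne0$, the tuple $(\alpha,\mu,\beta,\eta)$ is either zero or of type (I), and in the latter case $\alpha>0$. In both cases, (F3) turns the remaining conditions into the Fritz John conditions of $\VP(t)$ with multipliers $(\kappa,\rho,\zeta,\alpha)$. Taking $\kappa=1$ proves the second assertion.

Now let $\kappa=0$. Then $\alpha\nabla_yf(x,y)+\nabla_yg(x,y)\zeta=0$. If $\alpha>0$, this makes $y$ optimal for $\Px$, whereas complementarity gives $f(x,y)-V(x)=t>0$. Hence $(\alpha,\mu,\beta,\eta)=0$. Slater's condition then gives $\zeta=0$, and the MFCQ for $G$ gives $\rho=0$.
\end{proof}

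\begin{rem}
In contrast, $\eMDP(t)$ violates the MFCQ whenever $u_i=0$ and $g_i(x,z)\le0$ for some $i$. Indeed, the gradient of $u_ig_i(x,z)$ is then a nonpositive multiple of the gradient of $u_i$.
\end{rem}

\section{Extremal properties of eMDP and MDP}\label{extreme}
We now examine the family $W_\gamma=I+\gamma ee^T$ of \eqref{gamma}. Each $W_\gamma$ with $\gamma\ge0$ is a tightening, because $e^TW_\gamma=(1+p\gamma)e^T$. The inequalities \eqref{gamma} resemble the wide neighborhoods of interior-point methods \cite{Wr}, with the opposite sign of the parameter.

\begin{lema}\label{fam}
Let $\gamma>0$. Then $W_\gamma$ satisfies \eqref{T}. If {\rm BP} belongs to $\cN$ and $(z,u)\in M_{W_\gamma}(x)$ has a nonzero Fritz John multiplier, then $\lambda>0$ and $(z,u)$ is a KKT pair of $\Px$.
\end{lema}

\begin{proof}
Let $w\in C(W_\gamma)$ and $\lambda=\mu+\gamma(e^T\mu)e$, where $\mu\ge0$ and $\lambda^Tw=\mu^TW_\gamma w=0$. Complementarity gives $\mu_iw_i=-\gamma\mu_i\,e^Tw$ for each $i$. Therefore
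\[
\sum_i\lambda_i^2w_i=\sum_i\lambda_i\mu_iw_i+\gamma(e^T\mu)\lambda^Tw=-\gamma(e^Tw)(\lambda^T\mu)\le0,
\]
which is \eqref{T}. Equality requires $\mu=0$ or $e^Tw=0$. In the latter case $w=W_\gamma w\ge0$, so $w=0$.

In $\cN$ we have $H=0$, so equality holds by \eqref{id}, and thus $\lambda\circ w=0$. By \eqref{id} again, $B_i\beta=0$ whenever $u_i>0$. Nondegeneracy gives $\beta=0$. If $\mu=0$, then $\eta=0$ and $\alpha d=0$, so the multiplier vanishes. Hence $\mu\ne0$ and $\lambda>0$. Now \eqref{FJ2} and \eqref{FJ3} give $g(x,z)\le0$ and $u\circ g(x,z)=0$.
\end{proof}

\begin{thm}\label{limit}
{\rm(i)} For every $\gamma>0$, the tightening $W_\gamma$ is trap-free on $\cS$ and on $\cN$.

{\rm(ii)} If $W$ is trap-free on $\cS$, then $C(W)\supseteq C(W_\gamma)$ for some $\gamma>0$. The same holds on $\cN$, unless $C(W)=\{w:e^Tw=0\}$.

{\rm(iii)} The cones $C(W)$ of the tightenings that are trap-free on $\cS$ have no minimal element. Their intersection is the cone $\R^p_+$ of {\rm eMDP}, which is trap-free neither on $\cS$ nor on $\cN$.
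\end{thm}

\begin{proof}
(i) For $\cS$, combine Lemma \ref{fam} with Theorem \ref{char}. For $\cN$, we use Lemma \ref{lift} at a point $\bar x$ with unique multiplier $u^*$. Its second hypothesis follows from Lemma \ref{fam} and (F1). By (F4), $u^*$ is a multiplier for all $x\in X$ near $\bar x$. Each solution $z$ of $\Px$ then satisfies $B_iz=(b-Ax)_i$ whenever $u_i^*>0$. These equations have rank $m$, so $z$ is unique and continuous in $x$. This gives the first hypothesis.

(ii) We have $W>0$, by Theorem \ref{char} for $\cS$, and by Example \ref{expos}(i) and Lemma \ref{make} for $\cN$. Each row $\rho$ of $W$ equals $W_\gamma\mu$ with $\mu=\rho-\gamma(e^T\rho)e/(1+p\gamma)$, and $\mu\ge0$ for small $\gamma$. Hence $C^*(W)\subseteq C^*(W_\gamma)$.

(iii) The cones $C(W_\gamma)$ decrease to $\R^p_+$ as $\gamma\downarrow0$. They decrease strictly, because $(1+\gamma,-\gamma,0,\dots,0)$ lies in $C(W_\gamma)$ but not in $C(W_{\gamma'})$ for $\gamma'<\gamma$. The claims now follow from (i) and (ii).
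\end{proof}

Without nondegeneracy, the limit moves from eMDP to MDP.

\begin{thm}\label{rigid}
Let $p\ge3$. A tightening is trap-free on $\cL$ if and only if all its rows are multiples of $e$, that is, if and only if it expresses $u^Tg(x,z)\ge0$ or $u^Tg(x,z)=0$.
\end{thm}

\begin{proof}
Suppose some row is not a multiple of $e$. Adding a large multiple of $e$ and renumbering, we obtain $\lambda\in C^*(W)$ with $\lambda>0$ and $\lambda_2<\lambda_3$. Let $m=2$ and
\[
f=y_1,\quad g_1=-y_1,\quad g_2=1-y_1-y_2,\quad g_3=1-y_1+y_2,\quad g_i=-1-y_1\ \ (i>3).
\]
The solution is $(1,0)$, and its multiplier is unique. The point $\bar z=(0,-R)$, $\bar u=(1,0,\dots,0)$ lies in $M_W$. Choose $R$ so large that
\[
\lambda_2g_2(\bar z)+\lambda_3g_3(\bar z)=\lambda_2+\lambda_3-(\lambda_3-\lambda_2)R<0 .
\]
Since $u_2=u_3$ on $D$, nearby points with $u\in D$ and $z_1>0$ have $\lambda^T(u\circ g)<0$. So $(\bar z,\bar u)$ is a local maximizer with value $0<V$, and Lemma \ref{make} gives a trap.

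Conversely, suppose all rows are multiples of $e$, and put $q(x,u):=u^T(Ax-b)$. The constraints involving $(z,u)$ reduce to
\begin{equation}\label{interval}
u\in D,\qquad d^Ty-t\le d^Tz\le q(x,u),
\end{equation}
with equality on the right in the case $u^Tg=0$. Let $(\bar x,\bar y,\bar z,\bar u)$ be a local minimizer at which $\mathrm P_{\bar x}$ has the unique multiplier $u^*$. Put $u:=\bar u+\varepsilon(u^*-\bar u)$ with $0<\varepsilon<1$. Every feasible point $(x,y)$ of $\VP(t)$ close enough to $(\bar x,\bar y)$ satisfies $d^Ty-t\le q(x,u)$. This follows from (F4) if $\bar u=u^*$, and from $q(\bar x,u)>q(\bar x,\bar u)\ge d^T\bar y-t$ otherwise. We can thus satisfy \eqref{interval} with $z=\bar z+sd$, where $s\to0$ as $\varepsilon\to0$ and $(x,y)\to(\bar x,\bar y)$. For small $\varepsilon$, this lifts all nearby feasible points of $\VP(t)$ into the neighborhood of local optimality. Hence $(\bar x,\bar y)$ is a local minimizer of $\VP(t)$.
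\end{proof}

\section{Exponential lower bounds}\label{lower}
The relaxation algorithm of \cite{LLZ} resets $(z,u)$ after each subproblem, which frees it from the single trap of Example \ref{ex1}. In this section, we arrange exponentially many such points in a row.

\subsection{A family of linear bilevel programs}
Let $k\ge2$, $N=2^k$, $m=k+1$, and $p=2k+1$. With the convention $y_0:=x$, consider
\begin{equation}\label{hard}
\min\ -3x-y_{k+1}\quad\text{s.t.}\quad0\le x\le N,\quad y\in\arg\min_y\Big\{y_{k+1}-\sum_{i=1}^k2^{k-i}y_i:\ g(x,y)\le0\Big\},
\end{equation}
where the components of $g$ are
\[
g_0=-y_{k+1},\qquad g_i^+=y_i-y_{i-1},\qquad g_i^-=y_i+y_{i-1}-2^{k-i+1}\qquad(i=1,\dots,k).
\]
The lower level has a Slater point for every $x$. It is a parametric program in the style of Klee and Minty \cite{KM} and Murty \cite{Mu}, and its value function is the sawtooth approximation of a parabola used by Yarotsky \cite{Ya}. Sugishita and Carvalho \cite{SC} also encode exponentially many follower responses in one leader variable, in order to prove NP-hardness. Here the upper-level objective is chosen so that the bilevel program itself is trivial.

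For $j=0,\dots,N-1$, put $\ell_j(x):=(2j+1-N)x-j(j+1)$. Note that
\begin{equation}\label{diff}
\ell_i(x)-\ell_j(x)=(i-j)(2x-i-j-1).
\end{equation}

\begin{lema}\label{struct}
Program \eqref{hard} belongs to $\cN$ and has the following properties.
\begin{itemize}
\item[\rm(i)] The lower-level solution is given by $y_i(x)=\operatorname{dist}(x,2^{k-i+1}\mathbb Z)$ for $i\le k$ and $y_{k+1}=0$. Moreover, $V=\ell_j$ on $[j,j+1]$.
\item[\rm(ii)] $D$ is a polytope on which $u_0=1$ and $u_i^++u_i^-\ge1$ for all $i$. Its vertices can be numbered $u^0,\dots,u^{N-1}$ so that $L(x,z,u^j)\equiv\ell_j(x)$. Each has exactly $m$ nonzero entries, all at least $1$.
\item[\rm(iii)] The multipliers of $\Px$ are the convex combinations of those $u^j$ with $x\in[j,j+1]$.
\end{itemize}
\end{lema}

\begin{proof}
With $u_{k+1}^\pm:=0$, the equations defining $D$ are $u_0=1$ and
\[
u_i^++u_i^-=2^{k-i}+u_{i+1}^+-u_{i+1}^-,\qquad i=1,\dots,k.
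\]
Backward induction gives $1\le u_i^++u_i^-\le2^{k-i+1}-1$. So $D$ is bounded, and every support contains the index $0$ and at least one sign for each $i$. The corresponding rows contain a nonsingular triangular matrix, which proves nondegeneracy. A vertex has at most $m$ nonzero entries and hence uses exactly one sign for each $i$. Conversely, each choice of signs determines one vertex through the recursion. So there are $N$ vertices.

The functions in (i) satisfy $y_i=\min\{y_{i-1},2^{k-i+1}-y_{i-1}\}$. The point they define is feasible and has an active constraint for each $i$. It is complementary to a vertex of $D$, so it is optimal, and it is the only solution by nondegeneracy. The same recursion gives
\[
y_{i-1}(2^{k-i+1}-y_{i-1})=2^{k-i}y_i+y_i(2^{k-i}-y_i).
\]
Summing over $i$ yields $V(x)=x(x-N)+y_k(1-y_k)$. On $[j,j+1]$, the last term equals $(x-j)(j+1-x)$, so $V=\ell_j$ there. By (F4), $V$ is the maximum of the $N$ affine functions given by the vertices of $D$. Each $\ell_j$ must be one of them, which proves (ii). Finally, (iii) follows from (F4) and \eqref{diff}.
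\end{proof}

Thus \eqref{hard} amounts to minimizing $-3x$ on $[0,N]$, and its only local minimizer has $x=N$. Every lower-level feasible point satisfies
\begin{equation}\label{slack}
0\le y_{k+1}\le f(y)-V(x).
\end{equation}
In particular, the optimal value of $\VP(t)$, and of every $\MDP_W(t)$, is $-3N-t$.

\subsection{Local minimizers of the relaxed problems}
\begin{thm}\label{expo}
Consider \eqref{hard} and any $t>0$.
\begin{itemize}
\item[\rm(i)] If $W=e^T$, or $W=W_\gamma$ with $\gamma>0$, then every Fritz John point of $\MDP_W(t)$ is globally optimal and has $x=N$.
\item[\rm(ii)] If $C(W)\subseteq\R^p_+$, and in particular for {\rm eMDP}, then $\MDP_W(t)$ has $2^k-1$ nonglobal local minimizers with distinct values. They are traps when $t<2$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Take a nonzero multiplier for \eqref{big}, with $G=(-x,\,x-N)$. We first claim that, if $(\alpha,\mu,\beta,\eta)\ne0$, then
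\begin{equation}\label{claim}
\alpha>0,\qquad f(z)=V(x),\qquad u':=(\lambda\circ u)/\alpha\ \text{ is a multiplier of }\Px .
\end{equation}
For $W_\gamma$, Lemma \ref{fam} shows that $(z,u)$ is a KKT pair and $\lambda>0$. The vector $\lambda\circ u\ge0$ is nonzero and complementary to $g(x,z)$, and \eqref{FJ1} reads $\alpha d+B^T(\lambda\circ u)=0$. Slater's condition excludes $\alpha=0$, and \eqref{claim} follows.

For $W=e^T$, \eqref{FJ1} gives $\lambda=\alpha e$. If $\alpha=0$, then \eqref{id} and nondegeneracy give $\beta=0$, and then $\eta=0$. So $\alpha>0$, and \eqref{FJ2} reads $g(x,z+\beta/\alpha)=-\eta/\alpha$. Hence $(z+\beta/\alpha,u)$ is a KKT pair. Since $\lambda^Tw=0$, we also have $f(z)=L(x,z,u)=V(x)$. This proves the claim.

Stationarity in $y_{k+1}$ gives $\alpha=\kappa+\zeta_0$. If $\alpha=0$, then $(\mu,\beta,\eta)=0$ and $\kappa=0$. Slater's condition then gives $\zeta=0$, and finally $\rho=0$, which is impossible. So \eqref{claim} holds. Let $u''$ be the vector $\zeta/\alpha$ with its entry of index $0$ replaced by $1$. Stationarity in $y_1,\dots,y_k$ shows that $(y_1,\dots,y_k,0)$ and $u''$ form a KKT pair of $\Px$. Consequently,
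\[
y_{k+1}=f(y)-V(x)=f(y)-f(z)=t>0,
\]
so $\zeta_0=0$ and $\kappa=\alpha$. Stationarity in $x$ now reads
\[
\rho_2-\rho_1=\alpha\,(3+A^Tu'-A^Tu'').
\]
Since $A^Tu^j=2j+1-N$, Lemma \ref{struct}(iii) gives $|A^Tu'-A^Tu''|\le2$. Thus $\rho_2>0$, so $x=N$ and $F=-3N-t$.

(ii) Fix $j\in\{0,\dots,N-2\}$, and consider a feasible point with $\|u-u^j\|<1$. On the support of $u^j$, the entries of $u$ are positive, so the entries of $g(x,z)$ are nonnegative. Therefore
\begin{equation}\label{cap}
f(z)\le L(x,z,u^j)=\ell_j(x).
\end{equation}
Put $\Delta_j:=V-\ell_j$. From \eqref{slack}, \eqref{cap} and $f(y)\le f(z)+t$, we obtain
\begin{equation}\label{low}
\Delta_j(x)\le t,\qquad F(x,y)\ge\Delta_j(x)-3x-t .
\end{equation}
The function $\Delta_j$ vanishes on $[j,j+1]$ and has slope $2(i-j)$ on $[i,i+1]$. So $\Delta_j(x)-3x$ decreases strictly up to $j+2$ and increases strictly afterwards. Its unique minimizer subject to $\Delta_j(x)\le t$ is
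\[
\xi_j:=j+1+\min\{t/2,1\}.
\]
Take $x=\xi_j$, $y_i=y_i(\xi_j)$ for $i\le k$, $y_{k+1}=\max\{t-2,0\}$, and $u=u^j$. Let $z$ be the point at which the $m$ constraints in the support of $u^j$ vanish. Then $u\circ g(x,z)=0$ and $f(y)-f(z)=t$. This point is feasible and attains the lower bound in \eqref{low}, so it is a local minimizer. Its value $-3\xi_j-\max\{t-2,0\}$ exceeds $-3N-t$ and is different for each $j$. If $t<2$, then $\xi_j$ is not an integer, so the multiplier at $\xi_j$ is unique. The point is then a trap, because $y_{k+1}$ can be increased in $\VP(t)$.
\end{proof}

\begin{rem}
The order $2^{\Theta(p)}$ is sharp for eMDP. In a linear bilevel program, fixing $u$ in $\eMDP(t)$ leaves a linear program that depends only on the support of $u$. So there are at most $2^p$ local minimum values.
\end{rem}

Exponential growth does not require the full splitting of eMDP. Two blocks suffice, however they are chosen.

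\begin{thm}\label{blocks}
Let $p\ge8$, and let $W$ be the incidence matrix of any partition of $\{1,\dots,p\}$ into at least two blocks. There is a linear bilevel program in $\cN$ with $n=1$ such that, for every $t\in(0,2)$, all Fritz John points of $\MDP(t)$ are globally optimal, while $\MDP_W(t)$ has at least $2^{\lfloor p/4\rfloor-2}$ traps with distinct values.
\end{thm}

\begin{proof}
Take \eqref{hard} with $k=\lfloor p/4\rfloor$, and add copies of the constraint $-1\le0$ until there are $p$ constraints. Lower-level multipliers vanish on these copies, and the proof of Theorem \ref{expo} is unaffected. This gives the assertion on $\MDP(t)$ and settles the case in which all blocks are singletons.

Otherwise, choose distinct blocks $J$ and $J'$ with $|J|\le p/2$ and $|J'|\ge2$. Number the constraints so that $J'$ contains $g_0$ and $g_k^+$, while $J$ contains only $g_k^-$ and constant constraints. This is possible because $p-|J|\ge2k$.

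Since $y_{k-1}(x)=\operatorname{dist}(x,4\mathbb Z)$, the vertex $u^i$ has $u_k^-=0$ exactly when $i\equiv0$ or $3\pmod4$. Let $j\in\{0,4,\dots,N-4\}$, and take the point constructed for $j$ in Theorem \ref{expo}(ii). Subtract a large number $R$ from both $z_k$ and $z_{k+1}$. The products for $g_0$ and $g_k^+$ become $R$ and $-R$, and the other products remain zero. The value $f(z)$ is unchanged. The new point is therefore feasible, and it has $g_k^-(x,z)<0$.

Near this point, the inequality for the block $J$ forces $u_k^-=0$. The constant constraints can only lower $L$. So \eqref{weak} and \eqref{diff} give, for $x\in(j+1,j+2)$,
\[
f(z)\le L(x,z,u)\le\max\{\ell_i(x):i\equiv0\text{ or }3\ (\mathrm{mod}\ 4)\}=\ell_j(x).
\]
Hence \eqref{low} holds nearby, and the point is a trap as before. There are $N/4$ choices of $j$.
\end{proof}

\subsection{The relaxation algorithm}
Algorithm 1 of \cite{LLZ} starts from a point $x^0$ and repeats the following outer iteration for $\nu=1,2,\dots$.

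\medskip
\noindent{\bf Step 1.} Compute a solution $\tilde y$ and a multiplier $\tilde u$ of the lower-level problem at $x^{\nu-1}$.

\noindent{\bf Step 2.} Run a local solver on $\MDP_W(t_\nu)$ from $(x^{\nu-1},\tilde y,\tilde y,\tilde u)$, and let $x^\nu$ be the resulting value of $x$.
\medskip

To obtain a theorem, we must specify both steps. We let Step 1 return a vertex of $D$, as the simplex method does. In Step 2, where \cite{LLZ} calls \emph{fmincon}, we use gradient projection with a step size $\tau\in(0,1/7]$. Write $v=(x,y,z,u)$, and let $\mathcal F$ be the feasible region of the subproblem. Since $F$ is linear, the iteration is
\begin{equation}\label{gp}
v^+\in\arg\min_{v'\in\mathcal F}\|v'-(v-\tau\nabla F)\|=\arg\min_{v'\in\mathcal F}\Big\{F(v')+\frac1{2\tau}\|v'-v\|^2\Big\}.
\end{equation}
We take $x^\nu$ to be the limit of the $x$-components, which is shown to exist below.

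\begin{thm}\label{restart}
Apply this version of the algorithm to \eqref{hard}, with $x^0=0$ and arbitrary parameters $t_\nu>0$.
\begin{itemize}
\item[\rm(i)] For {\rm MDP}, and for $W_\gamma$ with any $\gamma>0$, we have $x^1=N$.
\item[\rm(ii)] For {\rm eMDP}, we have $x^\nu\le2\nu$ for all $\nu$. So reaching the solution $x=N$ takes at least $2^{k-1}$ outer iterations.
\end{itemize}
\end{thm}

\begin{proof}
(i) Put $t=t_1$. We first show that the iterates are bounded. This is clear for $x$ and $u$. For $x\in[j,j+1]$, we have $-(u^j)^Tg(x,y)=f(y)-V(x)\le t$. So the $m$ independent constraints in the support of $u^j$ take values in $[-t,0]$, which bounds $y$. Also $0\le e^Tw\le V(x)-f(z)\le t$ by \eqref{weak}.

For $W_\gamma$, this gives $w\ge-\gamma te$, so $w$ is bounded. Since $u_0=1$ and one of $u_i^\pm$ is at least $1/2$ for each $i$, the coordinates of $z$ are bounded one after another. For MDP, the constraints involve $z$ only through the bounded quantity $d^Tz$. So \eqref{gp} leaves the component of $z$ orthogonal to $d$ unchanged.

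By \eqref{gp}, $F(v^+)+\|v^+-v\|^2/(2\tau)\le F(v)$, so the steps tend to zero. Passing to the limit in \eqref{gp}, each accumulation point $\bar v$ minimizes $F+\|\cdot-\bar v\|^2/(2\tau)$ on $\mathcal F$. It is therefore a Fritz John point of the subproblem, and it has $x=N$ by Theorem \ref{expo}(i).

(ii) Step 1 returns some $u^j$ with $j\le x^{\nu-1}$. Suppose the current iterate $v$ has $u=u^j$. Then $\|v^+-v\|\le2\tau\|\nabla F\|=2\tau\sqrt{10}<1$. As in the proof of Theorem \ref{expo}(ii), the entries of $g(x^+,z^+)$ on the support of $u^j$ are nonnegative. Replacing $u^+$ by $u^j$ thus preserves feasibility. Unless $u^+=u^j$, it also strictly reduces the distance to $v-\tau\nabla F$. Hence $u^+=u^j$.

It follows that \eqref{gp} is the proximal point method for minimizing $F$ on the polyhedron $\mathcal F\cap\{u=u^j\}$. This linear program is feasible and bounded below, so the iterates converge to one of its solutions \cite{Ro}. If $j\le N-2$, the analysis of \eqref{low} shows that every solution has $x=\xi_j\le j+2$. If $j=N-1$, the bound $x\le j+2$ is trivial. Thus $x^\nu\le x^{\nu-1}+2$.
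\end{proof}

\begin{rem}
The parameters of \cite{LLZ} start at $t=0.1$, are halved each time, and stop at $10^{-8}$. This allows $25$ outer iterations. For every $k\ge5$, the run in (ii) then ends at $x=25+5\cdot10^{-9}$, whereas the solution is $x=2^k$. The final pair $(x,y)$ is exactly feasible to \eqref{hard}, so a feasibility test cannot detect the failure. Theorem \ref{restart} counts outer iterations only and gives no bound on the work inside Step 2.
\end{rem}

\section{Conclusions}\label{concl}
We determined how far the Mond-Weir constraint can be tightened by homogeneous linear inequalities in the products $u_ig_i$ before its relaxation acquires traps. For strongly convex lower levels with the LICQ, eMDP is the exact limit, and this limit is not attained. For linear lower levels with $p\ge3$ and no nondegeneracy assumption, only MDP and its equality version avoid traps. Any splitting into blocks can create exponentially many of them.

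These are worst-case statements for one relaxation scheme, and they do not contradict the random experiments of \cite{LLZ,LLZ2}. They show that tightness alone cannot guarantee better behavior of a local method. They also suggest using \eqref{gamma}, which has as many constraints as eMDP, with some $\gamma>0$. The escape path in Example \ref{ex1} has initial slope $t\gamma/(1+\gamma)$, so a very small $\gamma$ may be ineffective in finite precision. We have not tested the choice of $\gamma$ numerically.

\end{document}
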